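\documentclass[nopreprintline]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\ag}{\mathsf{Ag}}
\newcommand{\gr}{\mathsf{Gr}}
\newcommand{\syn}{\mathsf{Syn}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\alive}{\mathsf{alive}}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\only}{\mathsf{only}}
\newcommand{\al}{\mathsf{al}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\BN}{\mathbb{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Bounded Synergistic Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The logic $\syn$ of synergistic knowledge is complete for simplicial models in which any number of faces may have the same boundary. A shared primitive such as a coin, however, has only a bounded number of outcomes. We extend the completeness theorem to all bounds on the number of parallel faces, for finitely many agents whose local states remain unbounded. For each choice of bounds, we give an explicit and strongly complete axiom system, which is decidable and has the finite model property. These systems are infinite. We give one combinatorial condition under which finitely many axioms suffice, another under which no finite axiomatisation exists, and an algorithm that decides finite axiomatisability for every choice of bounds. For example, if there are at least five agents and only pairs of agents share primitives, each with at most $k$ outcomes, then the logic is finitely axiomatisable if and only if $k\leq 2$.
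\end{abstract}
\maketitle

\section{Introduction}
Combinatorial topology describes a distributed system by gluing global states together along the local states that they have in common (cf.~Herlihy, Kozlov, and Rajsbaum~\cite{HKR}). The resulting structures are also models of knowledge, because a group of agents cannot tell two global states apart if they meet in a face that belongs to the group. It is then natural to ask how assumptions on the geometry are reflected in the laws of knowledge.

Goubault, Ledent, and Rajsbaum~\cite{GLR} answered this question for pure simplicial complexes. Complexes in which agents may be dead were axiomatised by Randrianomentsoa, van Ditmarsch, and Kuznets~\cite{RDK} in a three-valued setting, and by Goubault et al.~\cite{GKLRfaulty} in a two-valued setting with distributed knowledge. Goubault et al.~\cite{GKLRsemi} also studied semi-simplicial sets, in which different faces may be \emph{parallel}, i.e., have the same boundary. Cachin, Lehnherr, and Studer~\cite{CLS} introduced a modality $[G]$ for each set $G$ of groups. Their language separates what agents know by pooling their local states from what they know by accessing a shared primitive. Their main theorem states that the finite axiom system $\syn$ is sound and complete for simplicial models based on semi-simplicial sets.

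These results concern two extremes: parallel faces are either forbidden or unrestricted. The applications in~\cite{CLS} lie in between. Two agents that share a coin are joined by two parallel edges, and a consensus object for three agents gives three parallel triangles. Such bounds have logical consequences. A coin that has been turned over twice shows its original side, whereas a die whose value has changed twice need not. The language of synergistic knowledge can express this difference, and so $\syn$ is incomplete for shared coins.

In this paper, we assign to each group $B$ a \emph{capacity} $\mu(B)\in\{1,2,\dots,\infty\}$, which bounds the number of parallel $B$-faces. The set of agents is finite, and single agents always have capacity $\infty$. For every such $\mu$, we define an infinite extension $\syn_\mu$ of $\syn$ and show that it is sound and strongly complete for $\mu$-bounded models. It is also complete for finite $\mu$-bounded models, and it is decidable.

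We then ask when finitely many axioms suffice, as they do in~\cite{CLS}. Call a group \emph{critical} if its capacity is finite and at least three, or if it has capacity two and lies above another group of finite capacity at least two, with no group of infinite capacity in between. If no proper subgroup of the agents is critical, we give an explicit finite axiomatisation. The theorem of~\cite{CLS} is the case in which all capacities are infinite. On the other hand, if some critical group omits three agents, then no finite axiomatisation exists, and we prove this under a weaker hypothesis. The two conditions are complementary whenever all groups $B$ with $1<\mu(B)<\infty$ omit at least three agents. They are not complementary in general. We do not have a closed-form criterion for the remaining capacities, but we show that finite axiomatisability is decidable for all $\mu$.

Our completeness proof starts from the $\kappa$-models of~\cite{CLS} and from the unravelling method for distributed knowledge (cf.~Fagin et al.~\cite{FHMV} and~\cite{GKLRsemi,CLS}). Unravelling creates unboundedly many parallel faces, and our task is to identify these faces again without changing the truth of formulas. To this end, we view a complex as a set of assignments, as in the generalised semantics of Andr\'eka, N\'emeti, and van Benthem~\cite{ANB}. Finite models then come from Gr\"adel's results on the guarded fragment~\cite{Gradel}.

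Several other ideas are borrowed as well. Axioms that exclude finite obstructions are familiar from algebraic logic (cf.~Hirsch and Hodkinson~\cite{HH}), and refuting finite axiomatisability by almost representable structures goes back to Monk~\cite{Monk}. Hampson et al.~\cite{HKKM} obtained results of this kind for modal product logics. Our parity argument uses voltage assignments in the sense of Gross and Tucker~\cite{GT}. The decision procedure combines the arc consistency argument of Feder and Vardi~\cite{FV} with a theorem of Colcombet and L\"oding~\cite{CL}. The analogous problem for constraint satisfaction was solved by Larose, Loten, and Tardif~\cite{LLT}.

Section~\ref{sec:structures} introduces bounded complexes. Section~\ref{sec:logic} contains the axiom systems, the main theorem, and the soundness proof. Section~\ref{sec:examples} gives examples. Completeness is proved in Section~\ref{sec:completeness}, and finite axiomatisability is treated in Section~\ref{sec:finite}. Sections~\ref{sec:conclusion} and~\ref{sec:future} contain a summary and open questions.

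\section{Simplicial structures}\label{sec:structures}
Let $\ag$ be a finite non-empty set of agents. A \emph{group} is a non-empty subset of $\ag$, and $\gr$ is the set of all groups. An \emph{agent pattern} is a subset of $\gr$. For a pattern $G$ and a group $B$, we set
\[
\dn G:=\{D\in\gr\mid D\subseteq A\text{ for some }A\in G\},\quad
\dn B:=\dn\{B\},\quad \partial B:=\dn B\setminus\{B\}.
\]
A pattern $G$ is \emph{closed} if $G=\dn G$. We recall the structures of~\cite{CLS}, leaving out the pairs $(\emptyset,i)$, which no pattern can observe.

\begin{definition}[Complex]
Let $A$ be a group. A \emph{simplex} with alive agents $A$ is a set $S$ that consists of exactly one pair $(B,i)$, with $i\in\BN$, for each $B\in\dn A$. This pair is the \emph{$B$-face} of $S$. A set of simplices is a \emph{complex} if any two members that share their $B$-face also share their $D$-face for each $D\in\dn B$. We write $S\sim_G T$ if $S$ and $T$ share their $B$-face for each $B\in G$.
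\end{definition}

\begin{definition}[Capacity]
A \emph{capacity function} is a map $\mu:\gr\to\{1,2,\dots\}\cup\{\infty\}$ with $\mu(\{a\})=\infty$ for all $a\in\ag$. The $B$-faces of two simplices $S,T$ of a complex are \emph{parallel} if $S\sim_{\partial B}T$. A complex is \emph{$\mu$-bounded} if, for each $B$, every class of parallel $B$-faces has at most $\mu(B)$ members.
\end{definition}

If $\mu$ is constantly $\infty$, then every complex is $\mu$-bounded. If $\mu(B)=1$ whenever $|B|\geq2$, then faces are determined by their vertices, as in~\cite{GKLRfaulty}. From now on, $\mu$ is a fixed capacity function. It is convenient to describe $\mu$-bounded complexes by coordinates.

\begin{definition}[State]
A \emph{state} with alive agents $A$ is a function $x:\dn A\to\BN$ with $x(B)<\mu(B)$ for all $B\in\dn A$. Two states \emph{agree} on a set of groups if both are defined and equal on it. We write $x\sim_G y$ if $x$ and $y$ agree on $\dn G$.
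\end{definition}

\begin{lemma}\label{lem:states}
Up to bijections that preserve and reflect all relations $\sim_G$, the $\mu$-bounded complexes are exactly the sets of states.
\end{lemma}
\begin{proof}
Given a $\mu$-bounded complex, number each class of parallel $B$-faces injectively with numbers below $\mu(B)$. Let $x_S(B)$ be the number of the $B$-face of $S$. Two $B$-faces are equal if and only if they are parallel and have the same number. By induction on $|B|$, the simplices $S$ and $T$ share their $B$-face if and only if $x_S$ and $x_T$ agree on $\dn B$. Thus $S\mapsto x_S$ is as required.

Conversely, fix an injective coding of states by natural numbers. Map a state $x$ to the simplex whose $B$-face is $(B,i)$, where $i$ is the code of the restriction of $x$ to $\dn B$. The image of a set of states is a complex with the same relations. It is $\mu$-bounded because the restrictions that belong to parallel $B$-faces differ at most at $B$.
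\end{proof}

We therefore identify $\mu$-bounded complexes with sets of states. The next notions govern finite axiomatisability.

\begin{definition}[Critical, exposed]\label{def:critical}
For groups $A\subseteq B$, consider the interval $I(A,B):=\{D\mid A\subseteq D\subseteq B\}$.
\begin{enumerate}
\item $I(A,B)$ is \emph{critical} if $\mu(B)\geq2$ and $3\leq\prod_{D\in I(A,B)}\mu(D)<\infty$. A group $B$ is \emph{critical} if $I(A,B)$ is critical for some $A$.
\item $I(A,B)$ is \emph{exposed} if there are three groups of infinite capacity, pairwise incomparable under inclusion, none of which is a subset of $B$ or a superset of $A$.
\end{enumerate}
\end{definition}

If three agents lie outside $B$, then their singletons show that $I(A,B)$ is exposed. For a closed pattern $G$, we define
\[
G^\infty:=\dn\{B\in G\mid\mu(B)=\infty\},\qquad
\coin(G):=\{B\in G\setminus G^\infty\mid\mu(B)=2\}.
\]
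The operation $G\mapsto G^\infty$ is monotone and idempotent, and $G^\infty\subseteq G$. Since singletons have infinite capacity, $G$ and $G^\infty$ mention the same agents.

\begin{lemma}\label{lem:coins}
Let $G$ be a closed pattern that contains no critical group. Two states that agree on $G^\infty$ are defined on $G$, agree on $G\setminus\coin(G)$, and agree on $\partial B$ for each $B\in\coin(G)$.
\end{lemma}
\begin{proof}
They are defined on $G$ because $G$ and $G^\infty$ mention the same agents. A group in $G\setminus G^\infty$ has finite capacity and is not critical, so its capacity is $1$ or $2$. This gives agreement on $G\setminus\coin(G)$. It remains to exclude that $A\subsetneq B$ both belong to $\coin(G)$. In that case, $A\notin G^\infty$ implies that all groups in $I(A,B)$ have finite capacity. The product of these capacities is at least $4$, and so $B$ would be critical.
\end{proof}

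\section{Logic}\label{sec:logic}
Formulas are built from a countably infinite set of atoms $p$ by the grammar
\[
\phi::=p\mid\neg\phi\mid\phi\land\phi\mid[G]\phi,
\]
where $G$ is an agent pattern. Besides the usual Boolean abbreviations, we use $\dia G\phi:=\neg[G]\neg\phi$, $\alive(G):=\neg[G]\bot$, and $\dead(G):=\bigwedge_{B\in G}\neg\alive(\{B\})$. Further, let $G^C:=\gr\setminus\dn G$. The system $\syn$ of~\cite{CLS} has all propositional tautologies, the schemes
\begin{gather}
[G](\phi\to\psi)\to([G]\phi\to[G]\psi)\tag{K}\\
\phi\to[G]\dia G\phi\tag{B}\\
{[G]}\phi\to[G][G]\phi\tag{4}\\
\alive(G)\to([G]\phi\to\phi)\tag{T}\\
\alive(G)\land\dead(G^C)\land\phi\to[G](\dead(G^C)\to\phi)\tag{P}\\
\textstyle\bigvee_{G\neq\emptyset}\alive(G)\tag{NE}\\
{[G]}\phi\to[H]\phi\quad\text{if }G\subseteq H\tag{Mono}\\
{[G\cup\{B\}]}\phi\to[G]\phi\quad\text{if }B\in\dn G\tag{Equiv}\\
\alive(G)\land\alive(H)\to\alive(G\cup H)\tag{Union}\\
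\alive(G)\to\alive(\{A\cup B\})\quad\text{if }A,B\in G\tag{Clo}
\end{gather}
and the rules modus ponens and necessitation. An \emph{extension} $\syn+\Lambda$ is obtained by adding all substitution instances of the formulas in $\Lambda$ as axioms. It is \emph{finitely axiomatisable} if it has the same theorems as $\syn+\Lambda'$ for some finite $\Lambda'$. Note that $\syn$ itself has finitely many modal schemes.

\begin{remark}
As intended in~\cite{CLS}, some agent is alive in every world. To make this explicit, we have excluded the empty pattern from (NE) and required the alive agents of a simplex to form a group. The modality $[\emptyset]$ is part of the language.
\end{remark}

\begin{definition}[Model, truth]
A \emph{$\mu$-bounded model} is a $\mu$-bounded complex together with a valuation, which assigns a set of atoms to each simplex. Atoms and Boolean connectives are evaluated as usual, and $[G]\phi$ is true at $S$ if $\phi$ is true at all $T$ in the complex with $S\sim_GT$. A system is \emph{strongly complete} for a class of models if each consistent set of formulas is true at some simplex of a model in the class.
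\end{definition}

Our first family of axioms excludes finite configurations that cannot be built within the capacities.

\begin{definition}[Obstruction]\label{def:obstruction}
A \emph{tree} is a finite or countably infinite rooted tree $T$ in which each node $s$ carries a group $A_s$, and each edge $st$ is labelled with a closed pattern $H_{st}\subseteq\dn A_s\cap\dn A_t$. A \emph{filling} of $T$ assigns to each node $s$ a state $x_s$ with alive agents $A_s$ such that $x_s\sim_{H_{st}}x_t$ for all edges $st$.

An \emph{obstruction} $(T,N)$ consists of a finite tree $T$ and a set $N$ of triples $(s,G,t)$, where $s,t$ are nodes and $G$ is a pattern, such that every filling of $T$ satisfies $x_s\sim_Gx_t$ for some $(s,G,t)\in N$.
\end{definition}

Being an obstruction is decidable, since it suffices to inspect fillings whose values are smaller than the number of nodes. For a group $A$, let
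\[
\only(A):=\bigwedge_{a\in A}\alive(\{\{a\}\})\land\bigwedge_{a\notin A}\neg\alive(\{\{a\}\}).
\]
Given an obstruction, choose distinct atoms $p_\eta$ for $\eta\in N$, and define from the leaves upwards
\[
\theta_s:=\only(A_s)\land\bigwedge_{\eta=(s,G,t)\in N}[G]p_\eta\land\bigwedge_{\eta=(t,G,s)\in N}\neg p_\eta\land\bigwedge_{t\text{ child of }s}\dia{H_{st}}\theta_t.
\]
The \emph{axiom} of $(T,N)$ is $\neg\theta_r$, where $r$ is the root. The system $\syn_\mu$ is the extension of $\syn$ by all obstruction axioms.

Our second system is finite. We write
\[
\dia H^!\phi:=\dia H\phi\land\bigwedge_{B\in\gr\setminus H}\neg\dia{H\cup\{B\}}\phi,
\]
which says that $H$ is a maximal pattern that considers $\phi$ possible. The system $\Par_\mu$ extends $\syn$ by the \emph{parity axioms}
\begin{equation}
\dia{H_1}^!\bigl(\phi_1\land\dia{H_2}^!(\phi_2\land\dots\land\dia{H_m}^!\phi_m)\bigr)\to\dia G\phi_m.\tag{Par}
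\end{equation}
Here, $G$ is a closed pattern with $\ag\notin G$, we have $1\leq m\leq2^{|\coin(G)|+1}$, the $H_i$ are closed patterns that include $G^\infty$, and for each $B\in\coin(G)$ the number of indices $i$ with $B\notin H_i$ is even. If $k=\mu(\ag)$ is finite, then $\Par_\mu$ also contains
\begin{equation}
\bigwedge_{0\leq i\leq k}\dia{\partial\ag}\phi_i\to\bigvee_{0\leq i<j\leq k}\dia{\partial\ag}(\phi_i\land\phi_j).\tag{Cap}
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\mu$ be a capacity function on a finite set $\ag$.
\begin{enumerate}
\item $\syn_\mu$ is sound and strongly complete for $\mu$-bounded models, and complete for finite $\mu$-bounded models. For fixed $\ag$ and $\mu$, it is decidable in exponential time.
\item If no group other than $\ag$ is critical, then the finite system $\Par_\mu$ is sound and strongly complete for $\mu$-bounded models.
\item If some critical interval is exposed, then $\syn_\mu$ is not finitely axiomatisable.
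\item Given $\ag$ and $\mu$, it is decidable whether $\syn_\mu$ is finitely axiomatisable.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\mu$ is constantly $\infty$, then no group is critical, $G^\infty=G$, and (Par) follows from (Mono) and (4). Hence $\Par_\mu$ has the same theorems as $\syn$, and part~2 contains the completeness theorem of~\cite{CLS}.
\end{remark}

We prove soundness now and the remaining claims in Sections~\ref{sec:completeness} and~\ref{sec:finite}.

\begin{theorem}[Soundness]\label{thm:sound}
$\syn_\mu$ is sound for $\mu$-bounded models. If no group other than $\ag$ is critical, then so is $\Par_\mu$.
\end{theorem}
\begin{proof}
$\syn$ is sound for all complexes~\cite[Theorem~1]{CLS}. We check the new axioms.
\begin{enumerate}
\item Obstruction axioms: Suppose that $\theta_r$ is true at some state. Starting from the root, choose states $x_s$ at which $\theta_s$ is true and which form a filling. For $\eta=(s,G,t)\in N$, the formula $[G]p_\eta$ is true at $x_s$ and $p_\eta$ is false at $x_t$. Thus $x_s\not\sim_Gx_t$ for all triples in $N$, contrary to Definition~\ref{def:obstruction}.
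\item (Par): Suppose that the premise is true at $x_0$. Then there are states $x_1,\dots,x_m$ such that $\phi_m$ is true at $x_m$, $x_{i-1}\sim_{H_i}x_i$, and $x_{i-1}\not\sim_{H_i\cup\{B\}}x_i$ for $B\notin H_i$. All these states agree on $G^\infty$. By Lemma~\ref{lem:coins}, they agree on $G\setminus\coin(G)$, and for $B\in\coin(G)$ we have $x_{i-1}(B)\neq x_i(B)$ exactly if $B\notin H_i$. So the value at $B$, which is $0$ or $1$, changes an even number of times. Hence $x_0\sim_Gx_m$.
\item (Cap): Since $\mu(\ag)$ is finite, there are at least two agents, and $\partial\ag$ mentions all of them. Hence the members of a $\sim_{\partial\ag}$-class are defined on $\gr$ and differ only at $\ag$. Such a class has at most $k$ members.\qedhere
\end{enumerate}
\end{proof}

\section{Examples}\label{sec:examples}
We first revisit the two applications of~\cite{CLS}. In both, $\ag=\{a,b,c\}$, and we write $a$ for the group $\{a\}$, $ab$ for the group $\{a,b\}$, and so on.

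\begin{example}[Consensus objects]
The consensus model of~\cite{CLS} consists of three triangles with a common boundary. It is $\mu$-bounded if pairs have capacity $1$ and $\mu(abc)=3$. Only $\ag$ is critical, so $\Par_\mu$ is complete. The parity axioms say that pairs have no synergy, and (Cap) says that at most three outcomes are compatible with given local states.
\end{example}

\begin{example}[Dining cryptographers]
In Chaum's protocol~\cite{Chaum}, each pair of agents shares a coin. Let pairs have capacity $2$ and let $\mu(abc)=1$. No group is critical, so $\Par_\mu$ is complete. For $G=\partial\ag$, we have $G^\infty=\{a,b,c\}$ and $\coin(G)=\{ab,ac,bc\}$. Consider the instance of (Par) with
\[
H_1=G^\infty\cup\{ab\},\qquad H_2=G^\infty\cup\{ac\},\qquad H_3=G^\infty\cup\{bc\}.
\]
Each step keeps one coin and turns over the other two, and the axiom says that three such steps restore all coins. It fails once $bc$ has a third outcome. To see this, take states $x_0,\dots,x_3$ whose values at $(ab,ac,bc)$ are
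\[
(0,0,0),\quad(0,1,1),\quad(1,1,2),\quad(0,0,2),
\]
and whose other values are $0$. If $\phi_i$ is an atom that is true only at $x_i$, then the instance is false at $x_0$. In particular, it is not derivable in $\syn$.
\end{example}

For several families of capacities, Theorem~\ref{thm:main} gives an exact classification.

\begin{corollary}\label{cor:families}
\leavevmode
\begin{enumerate}
\item Suppose that each group $B$ with $1<\mu(B)<\infty$ omits at least three agents. Then $\syn_\mu$ is finitely axiomatisable if and only if no group is critical.
\item Suppose that $|\ag|\geq5$, that all pairs have capacity $k<\infty$, and that each larger group has capacity $1$ or $\infty$. Then $\syn_\mu$ is finitely axiomatisable if and only if $k\leq2$.
\item Suppose that $|\ag|\geq6$ and that all groups with at least two members have capacity $k<\infty$. Then $\syn_\mu$ is finitely axiomatisable if and only if $k=1$.
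\item Suppose that $|\ag|\geq4$ and that exactly one group $B$ has finite capacity. Then $\syn_\mu$ is finitely axiomatisable if and only if $\mu(B)\leq2$ or $B=\ag$.
\end{enumerate}
\end{corollary}
\begin{proof}
In all positive cases, no group other than $\ag$ is critical, so $\syn_\mu$ and $\Par_\mu$ have the same theorems. In the negative cases, we need an exposed critical interval. In item~1, every critical interval is exposed. In item~2, take $I(B,B)$ for a pair $B$. In item~3, take $I(A,B)$ for a pair $A$ inside a triple $B$. In item~4, $I(B,B)$ is critical and there is an agent $d\notin B$. If $B$ has three distinct members $b_1,b_2,b_3$, then the groups $\{b_i,d\}$ expose it. If $B=\{a,b\}$, choose a fourth agent $c$ and use $\{a,c\}$, $\{b,c\}$, and $\{a,d\}$.
\end{proof}

\section{Completeness of $\syn_\mu$}\label{sec:completeness}
We first recall the Kripke frames for $\syn$. Next, we single out those frames whose unravellings can be filled within the capacities, and we show that the canonical frames for $\syn_\mu$ are among them. Finally, we turn to finite models.

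\subsection{$\kappa$-frames}
The following is a compact presentation of the $\kappa$-frames of~\cite{CLS}, restricted to a single $\sim_\emptyset$-class.

\begin{definition}[$\kappa$-frame]
A \emph{$\kappa$-frame} $F=(W,\sim)$ consists of a set $W$ and a relation $\sim_G$ on $W$ for each pattern $G$ such that
\begin{enumerate}[label=$\mathsf{F}$\arabic*:]
\item each $\sim_G$ is symmetric and transitive, and ${\sim_\emptyset}=W\times W$;
\item $\dn H\subseteq\dn G$ implies ${\sim_G}\subseteq{\sim_H}$;
\item for each $w\in W$, there is a group $\al(w)$ such that, for all $G$, we have $w\sim_Gw$ if and only if $G\subseteq\dn\al(w)$.
\end{enumerate}
We write $w\equiv v$ if $\al(w)=\al(v)$ and $w\sim_{\{\al(w)\}}v$. The frame is \emph{proper} if $\equiv$ is equality. A \emph{subframe} is the restriction of $F$ to a subset of $W$.
\end{definition}

Every set of states is a proper $\kappa$-frame, and subframes of $\kappa$-frames are $\kappa$-frames. In a $\kappa$-frame, $w\sim_Gv$ implies $G\subseteq\dn\al(w)$. Since ${\sim_G}={\sim_{\dn G}}$, it suffices to define or inspect the relations for closed patterns.

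For maximal consistent sets of an extension $\mathsf L$ of $\syn$, let $\Gamma\sim_G\Delta$ hold if $[G]\phi\in\Gamma$ implies $\phi\in\Delta$ for all $\phi$. The next proof shows that $\sim_\emptyset$ is an equivalence relation that includes every $\sim_G$. We call its classes, with the induced relations, the \emph{canonical frames} for $\mathsf L$. The lemma is essentially contained in~\cite[Section~5]{CLS}.

\begin{lemma}\label{lem:canonical}
The axioms of $\syn$ are valid on all proper $\kappa$-frames. The canonical frames for any extension of $\syn$ are proper $\kappa$-frames.
\end{lemma}
\begin{proof}
In a $\kappa$-frame, $\alive(G)$ is true at $w$ exactly if $G\subseteq\dn\al(w)$. Thus all axioms except (P) follow directly from $\mathsf F1$--$\mathsf F3$. The formula $\alive(G)\land\dead(G^C)$ is true at $w$ exactly if $\dn G=\dn\al(w)$. If it is true at $w$, and $\dead(G^C)$ is true at some $v\sim_Gw$, then it is also true at $v$, and so $w\equiv v$. Properness gives (P).

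The canonical relations are symmetric and transitive by (B) and (4). They satisfy $\mathsf F2$ by (Mono) and (Equiv). By (T), we have $\Gamma\sim_G\Gamma$ if and only if $\alive(G)\in\Gamma$. Let $\al(\Gamma)$ be the set of agents $a$ with $\alive(\{\{a\}\})\in\Gamma$. It is non-empty by (NE) and $\mathsf F2$, and $\alive(\{\al(\Gamma)\})\in\Gamma$ by (Union) and (Clo). Together with $\mathsf F2$, this yields $\mathsf F3$. In particular, $\sim_\emptyset$ is reflexive. Lastly, let $\Gamma\equiv\Delta$ and $G=\{\al(\Gamma)\}$. Both sets contain $\alive(G)\land\dead(G^C)$. By (P), we obtain $\Gamma\subseteq\Delta$, and hence $\Gamma=\Delta$.
\end{proof}

\subsection{Realisations}
\begin{definition}[Realisation]
Let $F=(W,\sim)$ be a $\kappa$-frame. A \emph{tree over $F$} is a tree $T$ with a map $f$ from its nodes to $W$ such that $\al(f(s))=A_s$ for all nodes and $f(s)\sim_{H_{st}}f(t)$ for all edges. A \emph{realisation} of $(T,f)$ is a filling of $T$ such that, for all nodes $s,t$ and patterns $G$,
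\begin{equation}
x_s\sim_Gx_t\quad\text{implies}\quad f(s)\sim_Gf(t).\tag{R}
\end{equation}
$F$ is \emph{representable} if every finite tree over $F$ has a realisation.
\end{definition}

Merely counting equivalence classes does not ensure representability.

\begin{example}
Let $\ag=\{a,b,c\}$ and $\mu(ab)=2$, and let all other capacities be infinite. Take three worlds $u,v,w$ in which all agents are alive. For closed $G$, let $u\sim_Gv$ if $G\subseteq\{a,b,ab\}$ or $G\subseteq\{a,b,c\}$, and let $w$ be related to $u$ and $v$ if $G\subseteq\{a,b\}$. For every closed $H\supseteq\{a,b\}$, each $\sim_H$-class splits into at most two $\sim_{H\cup\{ab\}}$-classes. Yet the path $w,u,v$ with labels $\{a,b\}$ and $\{a,b,c\}$ has no realisation, because (R) forces three different values at $ab$.
\end{example}

The coordinates of infinite capacity can always be chosen in a standard way. Enumerate the nodes of a tree as $0,1,2,\dots$ so that parents precede their children. For $B\in\dn A_s$ with $\mu(B)=\infty$, let $\rho_s(B)$ be the least node that can be reached from $s$ along edges whose labels contain $B$. This node is $s$ or an ancestor of $s$. We have $\rho_s(B)=\rho_t(B)$ if and only if all labels on the path between $s$ and $t$ contain $B$. A filling is \emph{normal} if $x_s(B)=\rho_s(B)$ for all such $s$ and $B$. Since labels are closed, a normal filling satisfies, for closed $G$,
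\begin{equation}
\text{if $x_s\sim_Gx_t$, then all labels on the path between $s$ and $t$ include $G^\infty$.}\tag{N}
\end{equation}

\begin{lemma}\label{lem:compact}
Every tree over a representable $\kappa$-frame has a realisation.
\end{lemma}
\begin{proof}
Let $T$ be infinite, and let $T_n$ be the subtree on its first $n$ nodes, for $n\geq1$. The numbers $\rho_s(B)$ are the same in $T_n$ and in $T$. Take a realisation of $T_n$ and replace $x_s(B)$ by $\rho_s(B)$ whenever $\mu(B)=\infty$. The result is a filling. It still satisfies (R), because $\rho_s(B)=\rho_t(B)$ implies that the old values were equal. Hence $T_n$ has a normal realisation. It has only finitely many, and they restrict to normal realisations of the smaller subtrees. By K\"onig's lemma, there is an increasing sequence of realisations of $T_1,T_2,\dots$, and its union realises $T$.
\end{proof}

\begin{lemma}[Unravelling]\label{lem:unravel}
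Let $\mathsf L$ be an extension of $\syn$ whose canonical frames are representable. Then $\mathsf L$ is strongly complete for $\mu$-bounded models.
\end{lemma}
\begin{proof}
Extend a given consistent set to a maximal consistent set $\Gamma$. We build a tree $(T,f)$ over the canonical frame that contains $\Gamma$. The root is mapped to $\Gamma$. For each node $s$ and each formula $[G]\psi\notin f(s)$, the usual existence lemma gives $\Delta$ with $f(s)\sim_G\Delta$ and $\psi\notin\Delta$. We add a child $t$ of $s$ with $f(t)=\Delta$ and $H_{st}=\dn G$. The tree is countable, so it has a realisation by Lemma~\ref{lem:compact}.

If $x_s=x_t$, then $f(s)\equiv f(t)$ by (R), and so $f(s)=f(t)$ by properness. Hence we can define a model on the set of all $x_s$ by making $p$ true at $x_s$ if $p\in f(s)$. We show by induction that $\phi$ is true at $x_s$ if and only if $\phi\in f(s)$. Only the case $\phi=[G]\psi$ needs an argument. If $[G]\psi\in f(s)$ and $x_s\sim_Gx_t$, then $\psi\in f(t)$ by (R). If $[G]\psi\notin f(s)$, then $s$ has a child $t$ with $x_s\sim_Gx_t$ and $\psi\notin f(t)$. In both cases, the induction hypothesis gives the claim. Thus $\Gamma$ is true at the state of the root.
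\end{proof}

\begin{lemma}\label{lem:obstruction}
Let $F$ be a $\kappa$-frame.
\begin{enumerate}
\item If the axiom of an obstruction $(T,N)$ is not valid on $F$, then there is a map $f$ such that $(T,f)$ is a tree over $F$ without a realisation.
\item If $F$ is not representable, then there is an obstruction axiom $\chi$ that is not valid on $F$ and such that $F$ is not isomorphic to a subframe of a canonical frame for any extension of $\syn$ that contains $\chi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, take a model on $F$ in which $\theta_r$ is true somewhere. Starting from the root, choose $f$ such that $(T,f)$ is a tree over $F$ and $\theta_s$ is true at $f(s)$. Then $f(s)\not\sim_Gf(t)$ for all $(s,G,t)\in N$. Since $(T,N)$ is an obstruction, every filling violates (R).

For the second claim, let $(T,f)$ be a finite tree over $F$ without a realisation, and let $N$ consist of all $(s,G,t)$ with $f(s)\not\sim_Gf(t)$. Then $(T,N)$ is an obstruction. Let $\chi$ be its axiom. For $\eta=(s,G,t)\in N$, make $p_\eta$ true everywhere except at $f(t)$. By induction from the leaves, $\theta_s$ is true at $f(s)$, so $\chi$ is not valid on $F$.

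Now suppose that $F$ is a subframe of a canonical frame. For $\eta=(s,G,t)\in N$, there is a formula $\psi_\eta$ with $[G]\psi_\eta\in f(s)$ and $\psi_\eta\notin f(t)$. Substitute $\psi_\eta$ for $p_\eta$. By the same induction, the resulting instance of $\theta_s$ belongs to $f(s)$. Hence an instance of $\neg\chi$ is consistent, and the extension does not contain $\chi$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
$\syn_\mu$ is strongly complete for $\mu$-bounded models.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:canonical} and~\ref{lem:obstruction}(2), its canonical frames are representable. Now apply Lemma~\ref{lem:unravel}.
\end{proof}

\subsection{Finite models}
Gr\"adel~\cite{Gradel} proved that every satisfiable sentence of the guarded fragment has a finite model, and that satisfiability of guarded sentences with a bounded number of variables is decidable in exponential time. To apply this, we separate the two kinds of coordinates.

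\begin{definition}[Shape]
A \emph{shape} $\tau$ consists of a group $A_\tau$ and a number $\tau(B)<\mu(B)$ for each $B\in\dn A_\tau$ of finite capacity. For a closed pattern $G\subseteq\dn A_\tau$, let $\tau|G$ be the restriction of $\tau$ to the groups of finite capacity in $G$. Two shapes \emph{agree on $G$} if $G\subseteq\dn A_\tau\cap\dn A_{\tau'}$ and $\tau|G=\tau'|G$.
\end{definition}

There are finitely many shapes, and a state is given by its shape together with its values at groups of infinite capacity.

\begin{theorem}\label{thm:fmp}
A formula that is satisfiable in a $\mu$-bounded model is satisfiable in a finite one. For fixed $\ag$ and $\mu$, satisfiability is decidable in exponential time.
\end{theorem}
\begin{proof}
Let $\phi$ be a formula. Take a first-order variable $v_B$ for each group $B$ of infinite capacity, and let $\bar v_\tau$ list those with $B\subseteq A_\tau$. For each shape $\tau$ and each subformula $\psi$ of $\phi$, take atomic formulas $R_\tau(\bar v_\tau)$ and $P^\psi_\tau(\bar v_\tau)$ with distinct relation symbols. We suppress their arguments. Let $\Phi$ be the conjunction of $\bigvee_\tau\exists\bar v_\tau(R_\tau\land P^\phi_\tau)$ and the sentences $\forall\bar v_\tau(R_\tau\to\delta)$, where $\delta$ is the applicable one of
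\begin{gather*}
P^{\neg\psi}_\tau\leftrightarrow\neg P^\psi_\tau,\qquad
P^{\psi\land\chi}_\tau\leftrightarrow P^\psi_\tau\land P^\chi_\tau,\qquad
P^{[G]\psi}_\tau\leftrightarrow\bigwedge_{\tau'}\forall\bar u\,(R_{\tau'}\to P^\psi_{\tau'})
\end{gather*}
for each compound subformula. In the last clause, $\tau'$ ranges over the shapes that agree with $\tau$ on $\dn G$, and $\bar u$ lists the variables $v_B$ of $\bar v_{\tau'}$ with $B\notin\dn G$. The sentence $\Phi$ is guarded. For fixed $\ag$ and $\mu$, it has boundedly many variables and is computable in polynomial time.

A $\mu$-bounded model that satisfies $\phi$ somewhere gives a model of $\Phi$ on $\BN$: let $R_\tau$ describe the states of shape $\tau$, and let $P^\psi_\tau$ describe those at which $\psi$ is true. Conversely, if $\Phi$ is satisfiable, then it has a finite model, whose universe we may take to be a subset of $\BN$. The tuples in the relations $R_\tau$ define a finite set of states, and the $P^p_\tau$ define a valuation. By induction, $\psi$ is true at such a state exactly if its tuple belongs to $P^\psi_\tau$. Hence $\phi$ is true at one of these states.
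\end{proof}

Theorems~\ref{thm:sound}, \ref{thm:complete}, and~\ref{thm:fmp} prove part~1 of Theorem~\ref{thm:main}.

\section{Finite axiomatisability}\label{sec:finite}
The three subsections below prove parts~2, 3, and~4 of Theorem~\ref{thm:main}, respectively.

\subsection{Completeness of $\Par_\mu$}
The parity axioms only mention paths of bounded length. We first show that they control paths of every length.

\begin{definition}[Even path]
Let $G$ be closed. A \emph{$G$-path} of length $m\geq1$ in a $\kappa$-frame is a sequence $w_0,H_1,w_1,\dots,H_m,w_m$ in which each $H_i$ includes $G^\infty$ and is maximal among the patterns $H$ with $w_{i-1}\sim_Hw_i$. It is \emph{even} if, for each $B\in\coin(G)$, the number of indices $i$ with $B\notin H_i$ is even.
\end{definition}

By $\mathsf F2$, the maximal patterns $H_i$ are closed.

\begin{lemma}\label{lem:even}
Let $G$ be closed with $\ag\notin G$. In a canonical frame for $\Par_\mu$, the endpoints of every even $G$-path are related by $\sim_G$.
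\end{lemma}
\begin{proof}
We use induction on the length $m$. First, let $m\leq2^{|\coin(G)|+1}$ and $\psi\in w_m$. For $B\notin H_i$, maximality gives $w_{i-1}\not\sim_{H_i\cup\{B\}}w_i$. So there is $\chi_{i,B}\in w_i$ with $\dia{H_i\cup\{B\}}\chi_{i,B}\notin w_{i-1}$. Let $\phi_i$ be the conjunction of the $\chi_{i,B}$, with $\psi$ as a further conjunct if $i=m$. Whenever $\xi\in w_i$ provably implies $\phi_i$, we have $\dia{H_i}^!\xi\in w_{i-1}$. Applying this for $i=m,\dots,1$, we find that the premise of (Par) belongs to $w_0$. Hence $\dia G\psi\in w_0$. As $\psi\in w_m$ was arbitrary, $w_0\sim_Gw_m$.

Now let $m>2^{|\coin(G)|+1}$. For $0\leq i<m$, consider the vector in $\{0,1\}^{\coin(G)}$ whose $B$-entry is the parity of the number of $l\leq i$ with $B\notin H_l$. One vector occurs at least three times. So there are $i<j<m$ with $j-i\geq2$ for which the vectors coincide. The segment from $w_i$ to $w_j$ is a shorter even $G$-path, and thus $w_i\sim_Gw_j$. Replace this segment by a single step with a maximal pattern $H\supseteq G$. The result is a shorter even $G$-path from $w_0$ to $w_m$, and the induction hypothesis applies again.
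\end{proof}

\begin{theorem}\label{thm:parity}
If no group other than $\ag$ is critical, then $\Par_\mu$ is strongly complete for $\mu$-bounded models.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:unravel}, it suffices to realise each finite tree $(T,f)$ over a canonical frame. Enlarging labels only restricts the fillings. We may therefore assume that each $H_{st}$ is maximal with $f(s)\sim_{H_{st}}f(t)$.

Suppose that $k=\mu(\ag)$ is finite. Any $k+1$ distinct maximal consistent sets contain pairwise contradictory formulas, one from each set. By (Cap), each $\sim_{\partial\ag}$-class thus has at most $k$ members. We number each class injectively with numbers below $k$.

For $B\in\dn A_s$, we define $x_s(B)$ as follows.
\begin{enumerate}
\item If $\mu(B)=\infty$, then $x_s(B)=\rho_s(B)$.
\item If $B\neq\ag$ and $\mu(B)=1$, then $x_s(B)=0$.
\item If $B\neq\ag$ and $\mu(B)=2$, then $x_s(B)$ is the parity of the number of edges between the root and $s$ whose label does not contain $B$.
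\item If $B=\ag$ and $\mu(B)<\infty$, then $x_s(B)$ is the number of $f(s)$.
\end{enumerate}
The cases are exhaustive, because a group of finite capacity at least $3$ is critical. If $B\in H_{st}$, then $x_s(B)=x_t(B)$. In the last case, this holds because $f(s)=f(t)$ by properness. So we have a normal filling.

To check (R), let $G$ be closed and $x_s\sim_Gx_t$. If $s=t$, we use $\mathsf F3$. Otherwise, by (N), the map $f$ sends the path between $s$ and $t$ to a $G$-path. If $\ag\notin G$, then this path is even, since $x_s(B)=x_t(B)$ for $B\in\coin(G)$. Lemma~\ref{lem:even} gives $f(s)\sim_Gf(t)$. If $\ag\in G$ and $\mu(\ag)=\infty$, then $G^\infty=G$, and transitivity suffices. If $\ag\in G$ and $\mu(\ag)<\infty$, then $f(s)\sim_{\partial\ag}f(t)$ by the case $\ag\notin G$. The two worlds have the same number, so they are equal, and $\mathsf F3$ applies.
\end{proof}

\subsection{Twisted frames}
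We translate finite axiomatisability into a property of frames.

\begin{lemma}\label{lem:criterion}
$\syn_\mu$ is finitely axiomatisable if and only if there is $n$ such that every non-representable $\kappa$-frame has a non-representable subframe with at most $n$ worlds.
\end{lemma}
\begin{proof}
Suppose that $\syn_\mu$ is finitely axiomatisable. Since derivations are finite, it has the same theorems as $\syn+\Lambda$ for a finite set $\Lambda$ of obstruction axioms. Let $n$ bound the number of nodes in the corresponding trees, and let $F$ be non-representable. By $\mathsf F1$--$\mathsf F3$, the relation $\equiv$ is an equivalence, and equivalent worlds have the same $\sim_G$-neighbours for each $G$. Keeping one world from each $\equiv$-class thus gives a proper subframe $F'$ that is still non-representable. By Lemma~\ref{lem:obstruction}(2), some theorem of $\syn+\Lambda$ is not valid on $F'$. By Lemma~\ref{lem:canonical}, some member of $\Lambda$ is not valid on $F'$. Lemma~\ref{lem:obstruction}(1) gives a tree over $F'$ with at most $n$ nodes and no realisation. Its image is the required subframe.

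Conversely, let $n$ be as stated. Up to isomorphism, there are finitely many non-representable $\kappa$-frames with at most $n$ worlds. For each of them, choose an axiom as in Lemma~\ref{lem:obstruction}(2), and let $\Lambda$ be the set of these axioms. No canonical frame for $\syn+\Lambda$ has such a subframe, so all of them are representable. By Lemma~\ref{lem:unravel} and Theorem~\ref{thm:sound}, $\syn+\Lambda$ has the same theorems as $\syn_\mu$.
\end{proof}

For the rest of this subsection, let $I=I(A,B)$ be a critical interval that is exposed by $E_1,E_2,E_3$. We construct a long chain of worlds along which the values on $I$ must stay constant, although its two ends require them to change.

Let $Y=\prod_{D\in I}\{0,\dots,\mu(D)-1\}$, which is a finite set with at least three elements. Let $y_0\in Y$ be constantly $0$, and let $y_1$ be obtained from $y_0$ by changing the value at $B$ to $1$. Choose a third element $y_*$. Let $\sigma$ be the permutation of $Y$ that swaps $y_0$ and $y_1$ and fixes all other elements. For closed $G$, write $y=_Gz$ if $y$ and $z$ are equal on $G\cap I$. If $B\in G$, then $=_G$ is equality. If $B\notin G$, then $\sigma y=_Gy$ for all $y$. In both cases, $\sigma$ preserves $=_G$.

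\begin{definition}[Twisted frame]\label{def:twisted}
For $m\geq5$, the worlds of $F_m$ are the pairs $(i,y)$ with $0\leq i\leq m$ and $y\in Y$. The worlds $(i,y_*)$, $(0,y_0)$, and $(m,y_0)$ are called \emph{hubs}. For $w=(i,y)$, let $e_1(w)=\lfloor i/2\rfloor$ and $e_2(w)=\lceil i/2\rceil$. Let $e_3$ map all hubs to $0$ and the other worlds to distinct positive integers. For closed $G$, let $J(G)=\{l\mid E_l\in G\}$. For $w=(i,y)$ and $v=(j,z)$, we define $w\sim_Gv$ as follows.
\begin{enumerate}[label=(\alph*)]
\item If $J(G)=\emptyset$, it holds if and only if $y=_Gz$ or $y=_G\sigma z$.
\item If $J(G)\neq\emptyset$, it holds if and only if $y=_Gz$ and $e_l(w)=e_l(v)$ for all $l\in J(G)$. There is one exception: if $B\in G$, then $(0,y_0)$ and $(m,y_0)$ are not related to each other.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cut}
$F_m$ is a $\kappa$-frame, and each of its subframes with at most $m-2$ worlds is representable.
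\end{lemma}
\begin{proof}
For $0<h<m$, let $F_m^h$ be the restriction of $F_m$ to the worlds $(i,y)$ with $i\neq h$. For such a world $w=(i,y)$ and $\varepsilon\in\{0,1\}$, we define a state $x_w^\varepsilon$ in which all agents are alive. Its value at $E_l$ is $2e_l(w)+\varepsilon$. Its restriction to $I$ is $\sigma^\varepsilon y$ if $i<h$, and $\sigma^{\varepsilon+1}y$ if $i>h$. All other values are $0$. We claim that, for all $w=(i,y)$ and $v=(j,z)$ in $F_m^h$, all closed $G$, and all $\varepsilon$,
\begin{equation}\label{eq:cover}
w\sim_Gv\quad\text{if and only if}\quad x_w^\varepsilon\sim_Gx_v^{\varepsilon'}\text{ for some }\varepsilon'.
\end{equation}

If $J(G)=\emptyset$, then only the values on $I$ matter. As $\varepsilon'$ varies, the restriction of $x_v^{\varepsilon'}$ to $I$ runs through $z$ and $\sigma z$. Since $\sigma$ is an involution that preserves $=_G$, the right side of~\eqref{eq:cover} is condition~(a).

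If $J(G)\neq\emptyset$, then the right side forces $\varepsilon'=\varepsilon$. If $i$ and $j$ lie on the same side of $h$, it is condition~(b), and the exception does not arise. If they lie on different sides, then $|i-j|\geq2$, so $w$ and $v$ differ in both $e_1$ and $e_2$. Both sides of~\eqref{eq:cover} are then false unless $J(G)=\{3\}$ and $w,v$ are hubs. In this remaining case, the right side says $y=_G\sigma z$. For $B\notin G$, this means $y=_Gz$, as in~(b). For $B\in G$, it means $y=z=y_*$, because $y,z\in\{y_0,y_*\}$. Owing to the exception, so does~(b). This proves~\eqref{eq:cover}.

By~\eqref{eq:cover}, $F_m^h$ inherits $\mathsf F1$--$\mathsf F3$ from the states, with $\al(w)=\ag$. Given a finite tree $(T,f)$ over $F_m^h$, we use~\eqref{eq:cover} from left to right to choose, from the root downwards, a filling of the form $x_s=x_{f(s)}^{\varepsilon_s}$. The other direction of~\eqref{eq:cover} gives (R). Thus $F_m^h$ is a representable $\kappa$-frame, and so are its subframes.

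Every set of at most $m-2$ worlds is contained in some $F_m^h$. Since $m-2\geq3$ and each of $\mathsf F1$--$\mathsf F3$ concerns at most three worlds at a time, both claims follow.
\end{proof}

\begin{lemma}\label{lem:twist}
$F_m$ is not representable.
\end{lemma}
\begin{proof}
The pattern $Z=\dn B\setminus I$ is closed. For $i<m$, let $l_i=1$ if $i$ is even and $l_i=2$ if $i$ is odd. Then $e_{l_i}$ is constant on the worlds with first coordinate $i$ or $i+1$. We define a tree whose nodes are the worlds of $F_m$, with root $(0,y_*)$ and with $A_s=\ag$ for all $s$. Its edges are the following:
\begin{enumerate}
\item $(i,y_*)$ is joined to $(i+1,y_*)$, with label $Z\cup\dn\{E_{l_i},E_3\}$;
\item $(i,y_*)$ is joined to $(i,y)$ for $y\neq y_*$, with label $Z\cup\dn\{E_1,E_2,E_3\}$ if $(i,y)$ is a hub, and with label $Z\cup\dn\{E_1,E_2\}$ otherwise.
\end{enumerate}
No label meets $I$, because no $E_l$ includes $A$. Each label contains only the displayed groups among $E_1,E_2,E_3$, because these are pairwise incomparable and not subsets of $B$. By~(b), the identity map makes this a tree over $F_m$.

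Suppose that it has a realisation. All its states agree on $Z$. Let $\pi_i(y)\in Y$ be the restriction of $x_{(i,y)}$ to $I$. Fix $i<m$. The states of all nodes with first coordinate $i$ or $i+1$ agree on $\dn E_{l_i}$. So if $\pi_j(y)=\pi_{j'}(z)$ with $j,j'\in\{i,i+1\}$, then $x_{(j,y)}$ and $x_{(j',z)}$ agree on $\dn\{B,E_{l_i}\}$. By (R) and~(b), we get $y=z$. In particular, $\pi_i$ is injective, and hence a permutation of the finite set $Y$. Each $\pi_{i+1}(z)$ is thus of the form $\pi_i(y)$, and then $y=z$. Therefore $\pi_{i+1}=\pi_i$.

It follows that $\pi_0(y_0)=\pi_m(y_0)$. Moreover, all labels on the path between $(0,y_0)$ and $(m,y_0)$ contain $E_3$. So the states of these two nodes agree on $\dn\{B,E_3\}$, and (R) contradicts the exception in~(b).
\end{proof}

Since $m$ can be arbitrarily large, Lemmas~\ref{lem:criterion}, \ref{lem:cut}, and~\ref{lem:twist} give the following.

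\begin{theorem}
If some critical interval is exposed, then $\syn_\mu$ is not finitely axiomatisable.
\end{theorem}

\subsection{A decision procedure}
We decide the condition of Lemma~\ref{lem:criterion} with the help of monadic second-order logic (MSO). Colcombet and L\"oding~\cite{CL} proved that boundedness is decidable for cost monadic logic over finite trees. Applied to the cost formula $\neg\alpha\lor\exists X(\beta(X)\land|X|\leq n)$, their result reads as follows.

\begin{theorem}[Colcombet and L\"oding]\label{thm:CL}
Given an MSO sentence $\alpha$ and an MSO formula $\beta(X)$ over finite trees labelled from a finite alphabet, it is decidable whether there is $n$ such that every tree satisfying $\alpha$ has a set $X$ of at most $n$ nodes that satisfies $\beta(X)$.
\end{theorem}

This covers our trees: edge labels can be stored at the child, and unbounded branching is handled by the first-child/next-sibling encoding. We need to describe frames and their representability by finitely many labels. Let $K$ be the product of all finite values of $\mu$.

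\begin{definition}[Naming]
A \emph{naming} of a $\kappa$-frame consists of maps $\nu_G:W\to\{0,\dots,K-1\}$, for closed $G$, such that whenever $w\sim_{G^\infty}v$, we have $w\sim_Gv$ if and only if $\nu_G(w)=\nu_G(v)$.
\end{definition}

\begin{lemma}\label{lem:naming}
A $\kappa$-frame without a naming has a non-representable subframe with $K+1$ worlds.
\end{lemma}
\begin{proof}
Each $\sim_{G^\infty}$-class is a union of $\sim_G$-classes. If there are never more than $K$ of these, we obtain a naming by numbering them. Otherwise, for some $G$, there are $K+1$ worlds that are pairwise related by $\sim_{G^\infty}$ and pairwise unrelated by $\sim_G$. Arrange them in a path with labels $G^\infty$. In any filling, all states agree on $G^\infty$, and two of them agree on all groups of finite capacity in $G$. These two violate (R).
\end{proof}

A chart is a finite table that translates values of bounded coordinates into names.

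\begin{definition}[Chart]
A \emph{chart} $(\tau,\lambda)$ consists of a shape $\tau$ and a function $\lambda_G$ for each closed $G$. The function $\lambda_G$ maps each assignment of values below $\mu(B)$ to the groups $B\in G$ of finite capacity to a number below $K$. In a named frame, $(\tau,\lambda)$ is a \emph{chart for $w$} if $A_\tau=\al(w)$ and $\lambda_G(\tau|G)=\nu_G(w)$ for all closed $G\subseteq\dn\al(w)$. For closed $H$, two charts $(\tau,\lambda)$ and $(\tau',\lambda')$ are \emph{$H$-compatible} if $\tau$ and $\tau'$ agree on $H$, and $\lambda_G=\lambda'_G$ whenever $G^\infty\subseteq H$.

An \emph{atlas} of a tree $(T,f)$ over a named frame assigns to each node $s$ a chart for $f(s)$ such that the charts at the ends of each edge $st$ are $H_{st}$-compatible.
\end{definition}

There are finitely many charts, and they can be listed from $\ag$ and $\mu$.

\begin{lemma}\label{lem:atlas}
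A finite tree $(T,f)$ over a named $\kappa$-frame has a realisation if and only if it has an atlas. In particular, this depends only on $T$ and on the numbers $\nu_G(f(s))$.
\end{lemma}
\begin{proof}
Given a realisation, let $\tau_s$ be the shape of $x_s$. Fix a closed $G$, delete the edges whose labels do not include $G^\infty$, and consider a remaining component $C$. If $s,t\in C$ and their shapes agree on $G$, then $x_s\sim_Gx_t$, since every group of infinite capacity in $G$ belongs to $G^\infty$. By (R), $\nu_G(f(s))=\nu_G(f(t))$. Hence there is a function $\lambda_G$ with $\lambda_G(\tau_s|G)=\nu_G(f(s))$ for all $s\in C$ with $G\subseteq\dn A_s$. We use this function at all nodes of $C$. Doing so for all $G$ and $C$ yields an atlas.

Given an atlas, let $x_s$ have the shape $\tau_s$ of the chart at $s$ and the values $\rho_s(B)$ at groups of infinite capacity. This is a normal filling. Let $x_s\sim_Gx_t$ with $G$ closed. By (N), we have $f(s)\sim_{G^\infty}f(t)$, and the charts at $s$ and $t$ have the same function $\lambda_G$. Since $\tau_s|G=\tau_t|G$, we obtain $\nu_G(f(s))=\nu_G(f(t))$. Thus $f(s)\sim_Gf(t)$.
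\end{proof}

The next lemma is the standard arc consistency argument~\cite{FV}.

\begin{lemma}\label{lem:arc}
A named $\kappa$-frame is representable if and only if one can assign to each world $w$ a non-empty set $Q(w)$ of charts for $w$ such that, whenever $H$ is closed and $w\sim_Hv$, each chart in $Q(w)$ is $H$-compatible with some chart in $Q(v)$.
\end{lemma}
\begin{proof}
Given $Q$, we can choose an atlas for any finite tree from the root downwards, and Lemma~\ref{lem:atlas} applies.

Conversely, let the frame be representable. Let $Q(w)$ consist of the charts $q$ for $w$ such that every finite tree whose root is mapped to $w$ has an atlas with $q$ at the root. For each chart for $w$ outside $Q(w)$, choose a tree that witnesses this. Glue these finitely many trees at their roots to obtain $T_w$, which is a single node if there are none. By Lemma~\ref{lem:atlas}, $T_w$ has an atlas. The root chart of any such atlas belongs to $Q(w)$, so $Q(w)\neq\emptyset$. Now let $q\in Q(w)$ and $w\sim_Hv$. Attach $T_v$ to a new root, mapped to $w$, by an edge with label $H$. This tree has an atlas with $q$ at the root. The chart at the root of $T_v$ belongs to $Q(v)$ and is $H$-compatible with $q$.
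\end{proof}

A \emph{named tree} is a finite tree $T$ whose nodes additionally carry numbers $\nu_G(s)<K$ for all closed $G$. It defines a structure $F_T$ on its nodes. For closed $G$, let $s\sim_Gt$ hold if $G\subseteq\dn A_s\cap\dn A_t$, all labels on the path between $s$ and $t$ include $G^\infty$, and $\nu_G(s)=\nu_G(t)$. If $F_T$ is a $\kappa$-frame, then $\al(s)=A_s$, and $\nu$ is a naming of it because $(G^\infty)^\infty=G^\infty$.

\begin{lemma}\label{lem:treeframes}
If the condition of Lemma~\ref{lem:criterion} holds for all $\kappa$-frames of the form $F_T$, with a bound $n$, then it holds for all $\kappa$-frames, with the bound $\max(n,K+1)$.
\end{lemma}
\begin{proof}
Let $F$ be non-representable. By Lemma~\ref{lem:naming}, we may assume that it has a naming $\nu$. Take a finite tree $(T,f)$ over $F$ without a realisation, and name it by $\nu_G(s):=\nu_G(f(s))$. By the definition of a naming, $s\sim_Gt$ holds in $F_T$ if and only if $f(s)\sim_Gf(t)$ and all labels on the path between $s$ and $t$ include $G^\infty$. This description shows that $F_T$ is a $\kappa$-frame, that $f$ preserves its relations and alive agents, and that $(T,\mathrm{id})$ is a tree over $F_T$.

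If $(T',g)$ is any finite tree over $F_T$, then $(T',f\circ g)$ is a tree over $F$ with the same names. By Lemma~\ref{lem:atlas}, one has a realisation if and only if the other does. The case $(T,\mathrm{id})$ shows that $F_T$ is non-representable. By assumption, some finite tree $(T',g)$ over $F_T$ has no realisation and an image of at most $n$ worlds. The image of $f\circ g$ is then a non-representable subframe of $F$ with at most $n$ worlds.
\end{proof}

\begin{theorem}
Given $\ag$ and $\mu$, it is decidable whether $\syn_\mu$ is finitely axiomatisable.
\end{theorem}
\begin{proof}
Named trees are labelled from a finite alphabet, and the relations of $F_T$ are MSO-definable in $T$. Hence there is an MSO sentence $\gamma$ which says that a labelled tree is a named tree and that $F_T$ is a $\kappa$-frame. Whether a chart is a chart for $s$ depends only on the label of $s$. By quantifying over one set of nodes for each chart, we can express the condition of Lemma~\ref{lem:arc} for the subframe of $F_T$ on a set $X$. Let $\beta(X)$ be the negation of this formula, and let $\alpha$ say that $\gamma$ holds and that the set of all nodes satisfies $\beta$. Both formulas are computable from $\ag$ and $\mu$. By Lemmas~\ref{lem:criterion} and~\ref{lem:treeframes}, $\syn_\mu$ is finitely axiomatisable if and only if the question of Theorem~\ref{thm:CL} has a positive answer for $\alpha$ and $\beta$.
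\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}
We extended the completeness theorem for synergistic knowledge to all capacity functions, that is, to all bounds on the number of parallel faces of groups with at least two members. Each capacity function has a decidable logic with an explicit, strongly complete axiom system. Finite axiomatisability, in contrast, depends on the capacities, and it can be decided from them. Pairwise coins are governed by finitely many parity laws, for any finite number of agents. Among five or more agents, no finite set of laws captures pairwise primitives with three outcomes.

\section{Future Work}\label{sec:future}
If some proper subgroup of $\ag$ is critical but no critical interval is exposed, then we can only determine finite axiomatisability by running the algorithm, whose complexity we have not analysed. It would be good to have a closed-form criterion for these capacities. A first case to consider is that of three agents in which all pairs have the same finite capacity $k\geq3$.

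We have also assumed that local states are unbounded. Lemma~\ref{lem:coins} uses this assumption to keep the owners of a coin alive along a path. If single agents have finite capacity, the death of an agent may act like an additional outcome, and the classification may change. Lastly, we do not know whether the parity axioms remain sufficient when common knowledge and its usual axioms are added.

\end{document}
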